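\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\avar}{\mathrm{AV@R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Ex Ante and Interim Equilibria of Risk-Revising Players in Finite Games:\\ When They Coincide and How Far They Differ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu (2026) related ex ante risk-averse Nash equilibria of finite games to interim equilibria in which players revise a law-invariant coherent risk measure, assuming a complementarity condition and positive dual weights. We determine the risk measures for which the two notions always agree. If every player uses a mixture of the mean and one average value-at-risk, a profile is an ex ante equilibrium exactly when it induces a revision under which every type of positive weight plays an optimal mixed action. Complementarity is not needed. For every other law-invariant coherent risk measure, we construct a game that satisfies both of Liu's assumptions and in which the two equilibria are unique and different. The worst-case ex ante regret of a risk-revised equilibrium lies between $\delta/71$ and $\delta$, where $\delta$ is the distance, on losses in $[0,1]$, from the risk measure to the smallest such mixture above it. For spectral risk measures it equals $\delta$. Finally, a different revision rule restores the equivalence, in the same sense, for all law-invariant convex risk measures.
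\end{abstract}

\noindent\textbf{Keywords:} Risk-revising players $\cdot$ Bayesian Nash equilibrium $\cdot$ Average value-at-risk $\cdot$ Time-consistency

\section{Introduction}
\label{sec:intro}

A player in a Bayesian game can choose a complete plan before learning her type, or choose an action afterwards. With expected losses and a fully supported common prior, the two procedures give the same equilibria \cite{harsanyi}. This fact rests on the tower property of expectations, which risk measures rarely have \cite{kupper}. A risk-averse player who applies the same criterion at both stages may therefore abandon her own plan.

One remedy restricts the ex ante criterion to a recursive form, as with the rectangular sets of priors of Epstein and Schneider \cite{epstein}. Tao and Xu \cite{taoxu} recently obtained an equivalence of ex ante and interim equilibria for nested risk measures under strict monotonicity. Another remedy keeps the ex ante criterion and lets its update depend on the chosen plan. Hanany and Klibanoff \cite{hk} developed this approach for maxmin preferences, and Hanany, Klibanoff and Mukerji \cite{hkm} applied it to games with smooth ambiguity preferences. For law-invariant coherent risk measures, Pflug and Pichler \cite{pp} proposed an update driven by the conditional expectation of an optimal dual density. We call this conditional expectation a weight.

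Liu \cite{liu} brought this update into games. Theorems 3 and 4 of that paper connect the ex ante risk-averse Nash equilibrium (RANE) with the interim risk-revised Bayesian Nash equilibrium (RRBNE). The first asserts that an RRBNE under its own induced revision is a RANE. The second asserts the converse under two hypotheses. These are a condition on all pairs of strategy profiles, called risk-preference revision complementarity (RPRC), and positivity of the weights induced by all profiles.

We find the exact range of validity of this connection in finite games. Call $\lambda\E+(1-\lambda)\avar_\alpha$, with $\lambda,\alpha\in[0,1]$, a \emph{mean--AV@R measure}. Our results are as follows.
\begin{enumerate}
\item For mean--AV@R players, RANE and self-induced RRBNE coincide without RPRC (Theorem \ref{thm:equiv}). Here a self-induced RRBNE is a profile that, for some revision it induces, leaves no type of positive weight with a profitable mixed deviation. At least one such profile is also optimal for the types of weight zero (Theorem \ref{thm:exist}).
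\item For every other law-invariant coherent risk measure, both implications fail in a single game that satisfies RPRC and positivity (Theorem \ref{thm:nec}). The risk-averse player needs only two types and two actions.
\item If the revision uses the conditional distribution of the dual density, and not only its conditional mean, the equivalence holds in the same sense for all law-invariant convex risk measures (Theorem \ref{thm:spectral}).
\item Under the original revision and for losses in $[0,1]$, the largest ex ante regret at a self-induced RRBNE is determined up to a universal constant for every law-invariant coherent risk measure. It is determined exactly for spectral measures and for measures with unbounded dual densities (Theorem \ref{thm:regret}).
\end{enumerate}

The second result shows that Theorems 3 and 4 of \cite{liu} do not hold in their stated generality. Their proofs use a decomposition formula, quoted from \cite{pp} as Lemma 4 of \cite{liu}. With the conditional functional defined as in \cite{liu}, this formula holds on all type spaces only for mean--AV@R measures (Corollary \ref{cor:decomp}). The obstruction is that densities which are feasible for different types separately need not be feasible together. It differs from the failure of the AV@R decomposition in policy optimization found by Hau et al.\ \cite{hau} and analyzed by Godbout and Durand \cite{godbout}, where the formula is correct for each fixed loss.

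The saddle-point step in our positive results is a known idea. It underlies the updating rules of \cite{hk}, and Gangwani and Sinha \cite{gs} use it for games with coherent risk measures. Intermediate preferences of the kind used in the third result appear for spectral measures in Moghimi and Ku \cite{mk}, who build on \cite{pp}. The main contributions here are the characterization formed by the first two results and its quantitative version in the fourth.

Section \ref{sec:model} sets up the model. Section \ref{sec:analysis} treats existence and the connections between the two stages. Section \ref{sec:effect} bounds the regret, Section \ref{sec:numerical} works through small examples, and Section \ref{sec:conclusion} concludes.

\section{Game model}
\label{sec:model}

\subsection{Risk-averse game with incomplete information}

There are finitely many players. Player $i$ has a finite type set $T_i$ and a finite action set $A_i$. The common prior $P$ on $T=\prod_iT_i$ has full support, and $\F^i$ is the sigma algebra generated by $t_i$. Strategies are maps $\beta_i:T_i\to\Delta(A_i)$ and form the set $\Sigma_i$. Given a loss function $l^i$, the random loss under a profile $\beta$ is
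\[
L^i_\beta(t)=\sum_{a}l^i(t,a)\prod_j\beta_j(a_j|t_j).
\]
It is affine in $\beta_i$, and on the event that the type is $t_i$ it depends on $\beta_i$ only through $\beta_i(t_i)$.

All random variables below take finitely many values. Since we compare games with different priors, a preference must be defined on all finitely supported distributions.

\begin{definition}
(Risk preference). A \emph{convex preference} is a real functional $\rho$ on the step functions on $[0,1)$ that is monotone, convex and law-invariant, and satisfies $\rho(X+x)=\rho(X)+x$ for constants $x$. It is \emph{coherent} if it is also positively homogeneous.
\end{definition}

Every law-invariant convex or coherent risk measure on an atomless space \cite{artzner,fs} gives such a preference. We identify a finite probability space with a partition of $[0,1)$ into intervals, and split its atoms when convenient. Define
\[
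c(Z)=\sup_X\{\E[ZX]-\rho(X)\}.
\]
If $c(Z)<\infty$, then $Z$ is a density, that is, $Z\ge0$ and $\E Z=1$. We call $Z$ \emph{optimal for $X$} if $\rho(X)=\E[ZX]-c(Z)$. For coherent $\rho$, the function $c$ is zero on a convex \emph{dual set} $\M$ and infinite elsewhere.

For $0\le\lambda\le1\le\Lambda\le\infty$, let $B(\lambda,\Lambda)$ be the set of densities with values in $[\lambda,\Lambda]$. It is the dual set of $\rho_{\lambda,\Lambda}(X)=\max_{Z\in B(\lambda,\Lambda)}\E[ZX]$. For $\lambda<1$, substituting $Z=\lambda+(1-\lambda)Z'$ gives
\[
\rho_{\lambda,\Lambda}=\lambda\E+(1-\lambda)\avar_\alpha,\qquad \alpha=\frac{\Lambda-1}{\Lambda-\lambda},
\]
where $\alpha=1$ if $\Lambda=\infty$ and $\avar_1=\max$. For $\lambda=1$ we get the mean. Thus the $\rho_{\lambda,\Lambda}$ are exactly the mean--AV@R measures.

The following facts are standard (see \cite[Chapter 4]{fs}). We include a proof for our setting.

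\begin{lemma}
\label{lem:dual}
Let $\rho$ be a convex preference and $\mathcal G$ a finite partition.
\begin{enumerate}
\item[(i)] $\rho(\E[X|\mathcal G])\le\rho(X)$.
\item[(ii)] The function $c$ is law-invariant, and $c(\E[Z|\mathcal G])\le c(Z)$. On each finite space, $c$ is the convex conjugate of $\rho$. In particular, the optimal densities for $X$ on that space are the subgradients of $\rho$ at $X$, and they exist.
\item[(iii)] If $\rho$ is coherent and some $Z\in\M$ takes exactly the two values $z<z'$, then $B(z,z')\subset\M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Represent each cell of $\mathcal G$ by an interval. Rotating every cell cyclically by the fraction $k/n$ of its length preserves the law of $X$. The average of these rotations over $k=1,\dots,n$ has risk at most $\rho(X)$ and converges uniformly to $\E[X|\mathcal G]$. Monotonicity and translation invariance make $\rho$ continuous under uniform convergence.

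(ii) By (i), replacing $X$ with $\E[X|Z]$ does not decrease $\E[ZX]-\rho(X)$. So the supremum defining $c(Z)$ can be restricted to functions of $Z$. This gives law invariance and the statement about conjugates. It also shows that $c(\E[Z|\mathcal G])$ is the supremum of $\E[ZX]-\rho(X)$ over $\mathcal G$-measurable $X$, which is at most $c(Z)$.

(iii) After splitting atoms, any $W\in B(z,z')$ is a conditional expectation of a variable $V$ with values in $\{z,z'\}$. Since $\E V=1$, this variable has the law of $Z$. Now apply (ii).
\end{proof}

For a coherent $\rho$, put
\begin{equation}
\label{eq:hull}
\begin{gathered}
\lambda=\inf_{Z\in\M}\min Z,\qquad \Lambda=\sup_{Z\in\M}\max Z,\qquad \hat\rho=\rho_{\lambda,\Lambda},\\
\delta(\rho)=\sup_{0\le X\le1}\{\hat\rho(X)-\rho(X)\}.
\end{gathered}
\end{equation}
Then $\hat\rho$ is the smallest mean--AV@R measure above $\rho$, and $\delta(\rho)=0$ if and only if $\rho$ is a mean--AV@R measure.

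\subsection{Equilibria played by risk-revising players}

\paragraph{Ex ante equilibria.}
Player $i$ has a preference $\rho^i$. Her \emph{ex ante regret} at $\beta$ is
\[
r^i(\beta)=\rho^i(L^i_\beta)-\min_{\beta_i'\in\Sigma_i}\rho^i\big(L^i_{(\beta_i',\beta_{-i})}\big).
\]
A \emph{RANE} is a profile at which all these regrets vanish.

\paragraph{Interim equilibria.}
Let $\rho^i$ be coherent with dual set $\M^i$. A \emph{weight} is a function $m=\E[Z|\F^i]$, where $Z\in\M^i$ is defined on $T$. It is \emph{induced by $\beta$} if $Z$ can be taken optimal for $L^i_\beta$. This is the variable $Z^i_{\tau,\beta}$ of \cite{liu}. The revised preference of \cite[Definition 5]{liu}, written out at a type, is
\begin{equation}
\label{eq:rev}
\rho^i_m(X|t_i)=\max\big\{\E[XZ'|t_i]:\ Z'\ge0,\ \E[Z'|\F^i]=1,\ mZ'\in\M^i\big\}.
\end{equation}
If $m(t_i)=0$, this is the largest value of $X$ at that type. In all cases,
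\begin{equation}
\label{eq:rev2}
m(t_i)\,\rho^i_m(X|t_i)=\max\big\{\E[XW|t_i]:\ W\in\M^i,\ \E[W|\F^i]=m\big\}.
\end{equation}

\begin{definition}
\label{def:rrbne}
(Self-induced RRBNE). A profile $\beta$ is a \emph{self-induced RRBNE} if each player $i$ has a weight $m$ induced by $\beta$ such that
\[
\rho^i_m(L^i_\beta|t_i)\le\rho^i_m\big(L^i_{(\beta_i',\beta_{-i})}\big|t_i\big)
\quad\text{for all }\beta_i'\in\Sigma_i\text{ and all }t_i\text{ with }m(t_i)>0.
\]
It is \emph{full} if the inequality also holds at the types of weight zero.
\end{definition}

Three features of this definition deserve comment. First, it tests mixed deviations, whereas \cite[Definition 6]{liu} tests only pure ones. Second, when several weights are induced, it asks that one of them work. Section \ref{sec:numerical} shows that both choices are needed for an equivalence, already for AV@R. Third, a RANE need not restrict a type of weight zero. For example, if $\rho^i=\max$, a type whose losses all lie below those of another type can play anything. Zero weights do not occur under the positivity hypothesis of \cite{liu}, nor when $\lambda>0$ in \eqref{eq:hull}.

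Given a choice of induced weights $m_\beta$, RPRC requires that, for all profiles $\beta,\beta'$ and at each type,
\[
\rho^i_{m_{\beta'}}(L^i_\beta|t_i)<\rho^i_{m_{\beta'}}(L^i_{\beta'}|t_i)
\quad\Longrightarrow\quad
\rho^i_{m_{\beta}}(L^i_\beta|t_i)<\rho^i_{m_{\beta}}(L^i_{\beta'}|t_i).
\]

Finally, let $\Phi^i_m(X)=\sum_{t_i}P(t_i)m(t_i)\rho^i_m(X|t_i)$, and define the \emph{interim regret}
\[
r^i_m(\beta)=\Phi^i_m(L^i_\beta)-\min_{\beta_i'\in\Sigma_i}\Phi^i_m\big(L^i_{(\beta_i',\beta_{-i})}\big).
\]
The minimization separates across types. Hence the condition in Definition \ref{def:rrbne} is equivalent to $r^i_m(\beta)=0$.

\section{Equilibrium analysis}
\label{sec:analysis}

\subsection{Equilibrium existence}

Corollary 1 of \cite{liu} gives an interim equilibrium for a revision fixed in advance. For mean--AV@R players, the revision and the equilibrium can be found together, with every type optimizing.

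\begin{theorem}
\label{thm:exist}
(Existence). If every player has a mean--AV@R preference, a full self-induced RRBNE exists.
\end{theorem}
\begin{proof}
Let $\M^i=B(\lambda,\Lambda)$ and $M=\max_t1/P(t)$. The densities available to type $t_i$ in \eqref{eq:rev} are those with values between
\[
\lambda_m=\lambda/m(t_i)\qquad\text{and}\qquad\Lambda_m=\min\{\Lambda/m(t_i),M\},
\]
where $\lambda_m=0$ if $\lambda=0$, and $\Lambda/0=\infty$. Both bounds are continuous on the compact convex set of weights. Linear programming duality gives
\[
\rho^i_m(X|t_i)=\min_x\big\{x+\Lambda_m\E[(X-x)_+|t_i]-\lambda_m\E[(x-X)_+|t_i]\big\}.
\]
Since $\lambda_m\le1\le\Lambda_m$, we may restrict $x$ to any compact interval containing the values of $X$. So the revised risk is jointly continuous in $(m,X)$, and it is convex in $X$.

Map each pair consisting of a profile $\beta$ and weights $(m^i)_i$ to all pairs $(\beta',(m'^i)_i)$ such that every $\beta'_i(t_i)$ minimizes the $m^i$-revised risk against $\beta_{-i}$ and every $m'^i$ is induced by $\beta$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is a full self-induced RRBNE.
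\end{proof}

\subsection{Connections between ex ante and interim plays}

When a player and a profile $\beta$ are fixed, we drop the player index and write $L=L^i_\beta$. We write $L'=L^i_{(\beta_i',\beta_{-i})}$ for the loss after a deviation.

\begin{lemma}
\label{lem:saddle}
Let $\rho$ be a convex preference and $r(\beta)=0$. The function $Z\mapsto\min_{\beta_i'}\E[ZL']-c(Z)$ has a maximizer among the densities on $T$. Every maximizer $Z$ is optimal for $L$ and satisfies $\E[ZL]\le\E[ZL']$ for all deviations.
\end{lemma}
\begin{proof}
The function is upper semicontinuous on a compact set, so it has a maximizer $Z$. By the minimax theorem \cite{sion}, its maximum equals $\min_{\beta_i'}\rho(L')=\rho(L)$. Therefore
\[
\rho(L)=\min_{\beta_i'}\E[ZL']-c(Z)\le\E[ZL]-c(Z)\le\rho(L),
\]
and both inequalities are equalities.
\end{proof}

We first compare the two regrets for an arbitrary coherent preference.

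\begin{proposition}
\label{prop:approx}
Suppose a player has a coherent preference $\rho$ and losses in an interval of length $\ell$.
\begin{enumerate}
\item[(i)] For every $\beta$ and every weight $m$ induced by $\beta$, we have $r(\beta)\le r_m(\beta)+\ell\delta(\rho)$.
\item[(ii)] If $r(\beta)=0$, then $r_m(\beta)\le\ell\delta(\rho)$ for some weight $m$ induced by $\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Z\in\M$ and $m=\E[Z|\F^i]$, and let $X$ take values in the given interval. We claim that
\begin{equation}
\label{eq:sandwich}
\E[ZX]\le\Phi_m(X)\le\hat\rho(X)\le\rho(X)+\ell\delta(\rho).
\end{equation}
The first inequality holds because $Z$ is feasible in \eqref{eq:rev2} at every type. For the second, choose a maximizer $W_{t_i}$ in \eqref{eq:rev2} for each type and put $W(t)=W_{t_i}(t)$. Then $\E[W|\F^i]=m$, so $W\in B(\lambda,\Lambda)$, and $\Phi_m(X)=\E[WX]$. The third follows from \eqref{eq:hull} by translation and scaling.

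(i) Take $Z$ optimal for $L$ with $\E[Z|\F^i]=m$. For every deviation,
\[
\rho(L)=\E[ZL]\le\Phi_m(L)\le r_m(\beta)+\Phi_m(L')\le r_m(\beta)+\rho(L')+\ell\delta(\rho).
\]

(ii) Take $Z$ from Lemma \ref{lem:saddle} and $m=\E[Z|\F^i]$. For every deviation,
\[
\Phi_m(L)-\ell\delta(\rho)\le\rho(L)=\E[ZL]\le\E[ZL']\le\Phi_m(L').\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:equiv}
(Equivalence). Suppose every player has a mean--AV@R preference, with parameters that may differ across players. Then a profile is a RANE if and only if it is a self-induced RRBNE.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:approx} to each player, with $\delta(\rho^i)=0$.
\end{proof}

The weight that supports a RANE is explicit. It comes from the maximization in Lemma \ref{lem:saddle}, which here is a linear program depending only on the opponents' strategies.

To show that the class in Theorem \ref{thm:equiv} cannot be enlarged, we use games of a simple form. Take a finite probability space $\Omega$, a partition $C_1,\dots,C_n$, and two random variables $X_0,X_1$. Player 1 observes the cell and chooses between the losses $X_0$ and $X_1$. Player 2 is risk-neutral and has one action and zero loss. We call this a \emph{binary choice game}.

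\begin{lemma}
\label{lem:embed}
A binary choice game can be realized with independent, fully supported types. Player 1's ex ante risks, induced weights and revised risks can all be computed on $\Omega$.
\end{lemma}
\begin{proof}
Let $t_1=k$ with probability $P(C_k)$. Independently, draw $t_2\in C_1\times\dots\times C_n$ from the product of the conditional laws. Let $\omega$ be the $t_1$-th coordinate of $t_2$. Then $\omega$ has the law given on $\Omega$ and determines $t_1$. Use the losses $X_0(\omega)$ and $X_1(\omega)$. Every element of $\M$ on $\Omega$ lifts to $T$. Conversely, replacing $Z\in\M$ on $T$ with $\E[Z|\omega]$ preserves membership in $\M$, by Lemma \ref{lem:dual}. It also preserves $\E[ZY|t_1]$ for every function $Y$ of $\omega$, including $Y=1$.
\end{proof}

\begin{theorem}
\label{thm:nec}
(Necessity). Let $\rho$ be a coherent preference that is not a mean--AV@R measure. There is a binary choice game, in which player 1 has preference $\rho$ and two types, with the following properties.
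\begin{enumerate}
\item[(i)] All induced weights are positive, and RPRC holds for every choice of them.
\item[(ii)] There is exactly one RANE and exactly one self-induced RRBNE, and they differ.
\end{enumerate}
This remains true if only pure interim deviations are tested.
\end{theorem}
\begin{proof}
We find two states at which an optimal density takes almost equal values, well inside $(\lambda,\Lambda)$. A type made of these two states can spread the values apart at the expense of the other type. Let $\Omega_N$ be the partition of $[0,1)$ into $N$ equal intervals.

\emph{Step 1: two nearly equal coordinates.}
Since $\rho\ne\E$, we have $\lambda<1<\Lambda$. Choose $0\le X\le1$ with $\hat\rho(X)>\rho(X)$. Mixing a maximizer for $\hat\rho(X)$ with a small amount of the constant $1$, we obtain numbers $\lambda<\lambda'<1<\Lambda'<\Lambda$ and $\gamma>0$, and a density $W\in B(\lambda',\Lambda')$, such that $\E[WX]-\rho(X)>\gamma$.

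Let $X_N$ and $W_N$ be the conditional expectations on $\Omega_N$. Then $\E[W_NX_N]\to\E[WX]$ and $\rho(X_N)\le\rho(X)$. A convex function on $\mathbb R^N$ is differentiable almost everywhere \cite[Theorem 25.5]{rock}. For all large $N$, we can therefore perturb $X_N$ to a vector $L$ that has distinct coordinates, satisfies $\max L-\min L\le2$, has a unique optimal density $Z^*$ on $\Omega_N$, and satisfies
\[
\E[(W_N-Z^*)L]>\gamma.
\]

Exchanging two coordinates of $Z^*$ preserves membership in $\M$. Optimality thus shows that $L_j<L_k$ implies $Z^*_j\le Z^*_k$. Hence there is $x_0\in[\min L,\max L]$ with $L\ge x_0$ on $\{Z^*>\Lambda'\}$ and $L\le x_0$ on $\{Z^*<\lambda'\}$. Outside $S=\{\lambda'\le Z^*\le\Lambda'\}$, the product $(W_N-Z^*)(L-x_0)$ is nonpositive. Consequently,
\[
\gamma<\E[(W_N-Z^*)(L-x_0)]\le2\Lambda'|S|/N.
\]
So $|S|\to\infty$ as $N\to\infty$. By the pigeonhole principle there are $j,k\in S$ with $L_j<L_k$ and $|Z_j^*-Z_k^*|\le\Lambda'/(|S|-1)$.

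\emph{Step 2: room to spread them.}
Let $\Pi=\{(Z_j,Z_k):Z\in\M\text{ on }\Omega_N\}$, a compact convex set. Fix step functions $Z^-,Z^+\in\M$, independent of $N$, with $z_-=\min Z^-<\lambda'$ and $z_+=\max Z^+>\Lambda'$. Put $z_0=\min Z^+<z_+$. For large $N$, each step of $Z^-$ and $Z^+$ contains two cells of $\Omega_N$. Averaging on $\Omega_N$ and permuting coordinates shows that $\Pi$ contains
\[
(z_-,z_-),\quad(z_+,z_+),\quad(z_+,z_0),\quad(z_0,z_+).
\]
The last two points lie on opposite sides of the diagonal. So the convex hull of the four points, which does not depend on $N$, contains a neighborhood of the compact segment $\{(z,z):\lambda'\le z\le\Lambda'\}$. By Step 1, we can fix $N>2\Lambda'$ such that $(Z^*_j,Z^*_k)$ is an interior point of $\Pi$.

Put $\sigma^*=Z^*_j+Z^*_k\in(0,N)$ and $\phi_0=Z^*_k/\sigma^*$. For $\sigma$ near $\sigma^*$, let
\[
\phi(\sigma)=\max\{z'/\sigma:\ (z,z')\in\Pi,\ z+z'=\sigma\}.
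\]
Since the point is interior, there are $\phi_1>\phi_0$ and an open interval $J\subset(0,N)$ containing $\sigma^*$ such that $\phi>\phi_1$ on $J$.

\emph{Step 3: the game.}
The types are $G=\{j,k\}$ and $H=\Omega_N\setminus G$. Let $D_j=\phi_1$, $D_k=\phi_1-1$, and $D=1$ on $H$. The two actions have losses $L$ and $L+\varepsilon D$. If $G$ and $H$ take the second action with probabilities $x$ and $y$, the loss is
\[
L^{x,y}=L+\varepsilon(x\1_G+y\1_H)D.
\]
The optimal densities depend upper semicontinuously on the loss. Choose $\varepsilon>0$ so small that, for all $(x,y)$, we have $L^{x,y}_j<L^{x,y}_k$ and every optimal density for $L^{x,y}$ satisfies $Z_j+Z_k\in J$. All induced weights are then positive.

At the ex ante stage,
\[
\rho(L^{x,y})\ge\E[Z^*L^{x,y}]=\rho(L)+\varepsilon x\,\frac{\sigma^*}{N}(\phi_1-\phi_0)+\varepsilon y\Big(1-\frac{\sigma^*}N\Big).
\]
Thus $(x,y)=(0,0)$ is the only RANE.

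Now let $m$ be induced by any profile. It is determined by $\sigma=2m(G)\in J$. By \eqref{eq:rev2},
\begin{align*}
\rho_m(L^{x,y}|G)&=(1-\phi(\sigma))L_j+\phi(\sigma)L_k-\varepsilon x\,(\phi(\sigma)-\phi_1),\\
\rho_m(L^{x,y}|H)&=\rho_m(L|H)+\varepsilon y.
\end{align*}
Under every such $m$, type $G$ strictly prefers larger $x$ and type $H$ strictly prefers smaller $y$. These rankings do not depend on $m$, so RPRC holds. The only self-induced RRBNE is $(1,0)$, and every other profile admits a profitable pure deviation.
\end{proof}

\begin{corollary}
\label{cor:decomp}
For a coherent preference $\rho$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\rho$ is a mean--AV@R measure.
\item[(b)] Every RANE is a self-induced RRBNE in all games whose players use $\rho$ or $\E$.
\item[(c)] Every self-induced RRBNE is a RANE in all such games.
\item[(d)] $\rho(X)=\sup_m\E[m\,\rho_m(X|\F^i)]$ for all finite type spaces and all $X$, where $m$ ranges over the weights.
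\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:equiv} and \eqref{eq:sandwich} show that (a) implies the other statements. If (a) fails, Theorem \ref{thm:nec} refutes (b) and (c). In its proof, take $m=\E[Z^*|\F^1]$. Since $\phi(\sigma^*)>\phi_0$ and $L_k>L_j$, we get $\Phi_m(L)>\E[Z^*L]=\rho(L)$, which refutes (d).
\end{proof}

\subsection{A revision for all law-invariant convex preferences}

Outside the mean--AV@R class, an equivalence in all games requires a different revision. Let $Z$ be a density on $T$, let $m=\E[Z|\F^i]$, and write $q_{X|t_i}$ for the conditional quantile function of $X$. For $m(t_i)>0$, define the \emph{spectral revision}
\begin{equation}
\label{eq:spec}
\tilde\rho_Z(X|t_i)=\frac1{m(t_i)}\int_0^1q_{X|t_i}(u)\,q_{Z|t_i}(u)\,du.
\end{equation}
This is a spectral risk measure \cite{acerbi} of the conditional law of $X$. Each such type therefore keeps her Bayesian belief and has a law-invariant coherent preference.

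\begin{theorem}
\label{thm:spectral}
(Equivalence under spectral revision). Let all players have convex preferences. A profile $\beta$ is a RANE if and only if each player $i$ has an optimal density $Z$ for $L^i_\beta$ such that, at every type with $\E[Z|t_i]>0$, the mixed action $\beta_i(t_i)$ minimizes the risk \eqref{eq:spec} against $\beta_{-i}$.
\end{theorem}
\begin{proof}
Fix a player and an optimal $Z$ for $L$. Put
\[
\Psi(X)=\sum_{t_i}P(t_i)\int_0^1q_{X|t_i}(u)\,q_{Z|t_i}(u)\,du.
\]
Types with $\E[Z|t_i]=0$ contribute nothing. So the interim condition says that $\Psi(L)\le\Psi(L')$ for all deviations. We claim that
\[
\E[ZX]\le\Psi(X)\le\rho(X)+c(Z).
\]
The first inequality is the rearrangement inequality within each type. For the second, let $U$ be uniform and independent of $t_i$. The variables $\tilde X=q_{X|t_i}(U)$ and $\tilde Z=q_{Z|t_i}(U)$ have the laws of $X$ and $Z$. Hence, by Lemma \ref{lem:dual},
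\[
\Psi(X)=\E[\tilde Z\tilde X]\le\rho(\tilde X)+c(\tilde Z)=\rho(X)+c(Z).
\]
At $X=L$, both inequalities of the claim are equalities.

If the interim condition holds, then $\rho(L)+c(Z)=\Psi(L)\le\Psi(L')\le\rho(L')+c(Z)$, so $r(\beta)=0$. Conversely, if $r(\beta)=0$, take $Z$ from Lemma \ref{lem:saddle}. Then $\Psi(L)=\E[ZL]\le\E[ZL']\le\Psi(L')$.
\end{proof}

\section{Effects of risk-aversion on the gap between the stages}
\label{sec:effect}

We return to the original revision \eqref{eq:rev} and ask how much it can cost. For a coherent $\rho$, let $R(\rho)$ be the supremum of $r^i(\beta)$ over all finite games with coherent preferences, all players $i$ with preference $\rho$ and losses in $[0,1]$, and all self-induced RRBNE $\beta$.

\begin{theorem}
\label{thm:regret}
(Worst-case regret). For every coherent preference $\rho$,
\[
\frac{\delta(\rho)}{71}\le R(\rho)\le\delta(\rho).
\]
If $\rho$ is spectral or $\Lambda=\infty$, then $R(\rho)=\delta(\rho)$. If $1<\Lambda<\infty$, then
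\begin{equation}
\label{eq:delta}
\delta(\rho)=p\Lambda-\rho(\1_C),\qquad\text{where }P(C)=p=\frac{1-\lambda}{\Lambda-\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Write $R=R(\rho)$ and $\delta=\delta(\rho)$. The upper bound is Proposition \ref{prop:approx}(i). The case $\rho=\E$ is trivial, so assume $\lambda<1<\Lambda$.

We use one observation repeatedly. Two elements of $\M$ can be rearranged as nondecreasing step functions and then mixed. The mixture lies in $\M$, and its minimum and maximum are the corresponding mixtures of the minima and of the maxima.

\emph{Step 1: many types.} We show that
\begin{equation}
\label{eq:rare}
\rho_{\min Z,\max Z}(X)\le\rho(X)+R\qquad\text{for all }Z\in\M\text{ and }0\le X\le1.
\end{equation}
This is clear if $Z=1$. Otherwise, let $W\in B(\min Z,\max Z)$ attain the left side, with value $v=\E[WX]\in[0,1]$. For large $n$, there is an event of probability $1/n$ on which $Z$ takes only its two extreme values and has conditional mean $1$. Average $Z$ over the complement of this event, and average within the event as in Lemma \ref{lem:dual}(iii). We obtain an element of $\M$ that has the law of $W$ conditionally on the event and equals $1$ elsewhere.

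Let $\Omega$ consist of $n$ equally likely copies of the space carrying $X$ and $W$. Take the copies as types, and offer the losses $v$ and $X$. Always choosing $v$ gives a constant loss, which induces the weight $m=1$. By law invariance, the density equal to $W$ on one copy and to $1$ elsewhere is feasible in \eqref{eq:rev2}. Under it, every mixture of the two actions has conditional expected loss $v$ on that copy. So always choosing $v$ is a self-induced RRBNE. Its ex ante regret is at least $v-\rho(X)$, which proves \eqref{eq:rare}.

\emph{Step 2: the equality cases.}
Suppose there are $Z_n\in\M$ with $\min Z_n\to\lambda$ and $\max Z_n\to\Lambda$. Any proper mixture of $1$ and a maximizer for $\hat\rho(X)$ lies in $B(\min Z_n,\max Z_n)$ for large $n$. Hence \eqref{eq:rare} gives $R\ge\delta$.

If $\Lambda=\infty$, such $Z_n$ are obtained by mixing a density whose minimum is near $\lambda$ with a small amount of a density whose maximum is sufficiently large. If $\rho(X)=\int_0^1q_X(u)s(u)\,du$ for a nondecreasing spectrum $s$, testing against $\pm\1_{\{Z=z\}}$ shows that every $Z\in\M$ has values in $[s(0+),s(1-)]$. The averages of $s$ over $n$ equal intervals belong to $\M$, by the rearrangement inequality and Lemma \ref{lem:dual}(i). Their extreme values converge to $s(0+)$ and $s(1-)$. From now on assume $\Lambda<\infty$.

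\emph{Step 3: the formula for $\delta$.}
For $0<u<1$, let $g(u)$ be the risk of the indicator of an event of probability $u$. Average an optimal density over the event and over its complement, mix the result with $1$, and apply Lemma \ref{lem:dual}(iii). This gives
\begin{equation}
\label{eq:box}
B\Big(\frac{1-y}{1-u},\frac yu\Big)\subset\M\qquad\text{whenever }u\le y\le g(u).
\end{equation}
With $p$ and $C$ as in \eqref{eq:delta}, put
\[
g=g(p),\qquad h=1-g,\qquad d=g-p,\qquad\kappa=p(\Lambda-1)=(1-p)(1-\lambda).
\]
Then $\hat\rho(\1_C)=p+\kappa$ and $0\le d\le\kappa$. The set in \eqref{eq:box} for $(u,y)=(p,g)$ is $1+\frac d\kappa(B(\lambda,\Lambda)-1)$. Therefore $\hat\rho-\rho\le(1-d/\kappa)(\hat\rho-\E)$. For $0\le X\le1$ and $W\in B(\lambda,\Lambda)$,
\[
\E[(W-1)X]\le\E[(W-1)_+]\le\frac{\Lambda-1}{\Lambda-\lambda}\,\E[W-\lambda]=\kappa.
\]
So $\hat\rho(X)-\rho(X)\le\kappa-d$, with equality at $X=\1_C$. Thus $\delta=\kappa-d$, which is \eqref{eq:delta}.

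\emph{Step 4: room in the two tails.}
Let $K$ be the closure of the set of $(x,y)\in\mathbb R^2$ such that
\[
x\le p(\max Z-1)\quad\text{and}\quad y\le(1-p)(1-\min Z)\qquad\text{for some }Z\in\M.
\]
By the initial observation, $K$ is convex. It contains $(\kappa,0)$, $(0,\kappa)$ and $(d,d)$. Applied to indicators, \eqref{eq:rare} gives
\begin{equation}
\label{eq:K}
g(u)-u+R\ge\min\Big\{\frac up\,x,\ \frac{1-u}{1-p}\,y\Big\}\qquad\text{for }(x,y)\in K.
\end{equation}
Taking $(\kappa/2,\kappa/2)$ and $u=p$ yields $\delta\le d+2R$. With $\mu=\min\{d,\delta\}$, we thus have $\delta\le\mu+2R$.

Next, $K$ contains $\frac23(d,d)+\frac13(\kappa,0)=(d+\delta/3,\,2d/3)$, and likewise $(2d/3,\,d+\delta/3)$. Use the first point with $u=p/2$ and the second with $u=(1+p)/2$. In both cases the right side of \eqref{eq:K} is at least $d/2+\mu/6$. Setting $e=\mu/3-2R$, we get
\begin{equation}
\label{eq:tails}
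g(u)-u\ge\frac{d+e}2\qquad\text{for }u\in\Big\{\frac p2,\frac{1+p}2\Big\}.
\end{equation}
Since $\delta\le\mu+2R=3e+8R$, it remains to prove $e\le21R$. We may assume $e>0$. Then $3e\le d\le g$, and also $3e\le\delta\le h$, because $h=(1-p)\lambda+\delta$.

\emph{Step 5: a type in the upper tail.}
Choose disjoint $C_+,C_-\subset C$, each of probability $p/4$. Consider the types $G=C_+\cup C_-$ and $H=G^c$, and the losses $\1_C$ and $\1_C+D$, where
\[
D=\frac{g-e}{g+e}\1_{C_+}-\1_{C_-}.
\]
The density equal to $g/p$ on $C$ and to $h/(1-p)$ elsewhere is optimal for $\1_C$. Its weight is $m(G)=g/p$ and $m(H)=(2-g)/(2-p)$. Let $W=(g\pm e)/p$ on $C_\pm$ and $W=m(H)$ on $H$. Since $m(H)\le1\le(g-e)/p$, \eqref{eq:box} and \eqref{eq:tails} give
\[
W\in B\Big(\frac{2-g-e}{2-p},\frac{g+e}p\Big)\subset\M.
\]
The density $W$ has weight $m$ and satisfies $\E[WD|G]=0$. The loss $\1_C$ is constant on $G$, and type $H$ is indifferent between the actions. Hence always choosing $\1_C$ is a self-induced RRBNE.

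The losses lie in $[0,2]$, so after rescaling the definition of $R$ gives $\rho(\1_C+xD)\ge g-2R$ for all $x\in[0,1]$. By the minimax theorem, some $Z_1\in\M$ satisfies both
\[
\E[Z_1\1_C]\ge g-2R\qquad\text{and}\qquad\E[Z_1(\1_C+D)]\ge g-2R.
\]
The first inequality gives $(1-p)\min Z_1\le h+2R$. The variable $\1_C+D$ is nonnegative with mean $p(2g+e)/(2g+2e)$, so the second gives
\[
p\max Z_1\ge(g-2R)\Big(1+\frac e{2g+e}\Big)\ge g+\frac e3-3R.
\]
Therefore $(d+e/3-3R,\ d-2R)\in K$.

\emph{Step 6: a type in the lower tail.}
Now choose disjoint $C_+,C_-\subset C^c$, each of probability $(1-p)/4$. Repeat the construction with
\[
D=\frac{h-e}{h+e}\1_{C_+}-\1_{C_-}.
\]
The weight is now $m(G)=h/(1-p)$ and $m(H)=(2-h)/(1+p)$. Let $W=(h\pm e)/(1-p)$ on $C_\pm$ and $W=m(H)$ on $H$. Since $(h+e)/(1-p)\le1\le m(H)$, \eqref{eq:box} and \eqref{eq:tails} give
\[
W\in B\Big(\frac{h-e}{1-p},\frac{2-h+e}{1+p}\Big)\subset\M.
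\]
Again $\E[WD|G]=0$, and always choosing $\1_C$ is a self-induced RRBNE. The losses lie in $[-1,1]$. As before, some $Z_2\in\M$ satisfies
\[
\E[Z_2\1_C]\ge g-2R\qquad\text{and}\qquad\E[Z_2(1-\1_C-D)]\le h+2R.
\]
The first inequality gives $p\max Z_2\ge g-2R$. The variable $1-\1_C-D$ is nonnegative with mean $(1-p)(2h+3e)/(2h+2e)$, so the second gives
\[
(1-p)\min Z_2\le(h+2R)\Big(1-\frac e{2h+3e}\Big)\le h-\frac e3+2R.
\]
Therefore $(d-2R,\ d+e/3-2R)\in K$.

Both coordinates of the midpoint of the points found in Steps 5 and 6 are at least $d+e/6-5R/2$. Inequality \eqref{eq:K} at $u=p$ now gives $d+R\ge d+e/6-5R/2$, that is, $e\le21R$.
\end{proof}

All equilibria used for the lower bounds have positive weights. The theorem is therefore unchanged if $R$ is defined using only full self-induced RRBNE.

Two cases show the size of the effect. The Gini measure has spectrum $s(u)=2u$. Here $\lambda=0$, $\Lambda=2$, $p=1/2$ and $g(p)=3/4$, so $R=1/4$. The entropic value-at-risk \cite{evar} has as dual set the densities with $\E[Z\log Z]\le\theta$, where $\theta>0$. On sufficiently rare events such densities can vanish or be arbitrarily large, so $\hat\rho=\max$. Uniform integrability gives $g(u)\to0$ as $u\to0$. Hence $R=1$ for every $\theta>0$. However small $\theta$ is, the revision can cost almost the whole range of the losses.

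\section{Numerical examples}
\label{sec:numerical}

In each example, player 2 has one action and two equally likely types. A pair of numbers lists player 1's losses against these types. In the first two examples, player 1 has equally likely types $G$ and $H$, independent of player 2's type. They take the second action with probabilities $x$ and $y$. Table \ref{tab:ex} gives the losses.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\avar_{1/4}$ example}&\multicolumn{2}{c}{Gini example}\\
Type&First action&Second action&First action&Second action\\
\midrule
$G$&$(1,1)$&$(3,-2)$&$(10,20)$&$(14,19)$\\
$H$&$(0,0)$&$(0,0)$&$(0,40)$&$(1,41)$\\
\bottomrule
\end{tabular}
\caption{Losses of player 1.}
\label{tab:ex}
\end{table}

\paragraph{Equivalence without RPRC.}
Under $\avar_{1/4}$, all weights lie in $[2/3,4/3]$. The choice $x=0$ induces only $m(G)=4/3$. Type $G$ then uses the mean and strictly prefers the second action. The choice $x=1$ induces only $m(G)=2/3$. She then uses the maximum and strictly prefers the first action. So RPRC fails.

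The ex ante risk is $\frac13(1+2x+(1-3x)_+)$, which is minimized at $x=1/3$. This choice induces every $m(G)\in[2/3,4/3]$. The revised risk of type $G$ has slope $10/(3m(G))-3$ in $x$. Hence exactly one induced weight supports the RANE, namely $m(G)=10/9$, under which type $G$ uses $\avar_{1/6}$.

\paragraph{Failure despite RPRC.}
In the Gini example, the order of the four losses does not depend on $(x,y)$. The unique optimal density is always $(3,5,1,7)/4$, with the two states of $G$ listed first. Every profile induces $m=1$, so RPRC and positivity hold. The ex ante risk is $(410+7x+8y)/16$, and the only RANE is $(0,0)$.

No feasible density exceeds $7/4$, and the permutation $(1,7,3,5)/4$ also has weight $1$. Under \eqref{eq:rev}, each type therefore puts probability $7/8$ on her worse state. The revised risks are $(150-3x)/8$ and $35+y$, and the only self-induced RRBNE is $(1,0)$. At $(0,0)$ their average is $430/16$, which exceeds the ex ante risk $410/16$. The spectral revision \eqref{eq:spec} instead gives type $G$ the risk $(130+7x)/8$ and recovers the RANE.

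\paragraph{Pure deviations do not suffice.}
Let player 1 have one type, preference $\avar_{1/2}$, and three actions with losses $(0,3)$, $(3,0)$ and $(2,2)$. No revision takes place. The third action has risk $2$ and each of the others has risk $3$, but their equal mixture has risk $3/2$. So the third action survives all pure deviations and is not a RANE.

\section{Concluding remarks}
\label{sec:conclusion}

Among law-invariant coherent preferences, the mean--AV@R measures are exactly those for which the revision \eqref{eq:rev} reconciles ex ante and interim equilibrium in all finite games. RPRC is unnecessary inside this class and insufficient outside it. For other preferences, one can either accept a worst-case regret comparable to $\delta(\rho)$ or use the spectral revision. We have not optimized the constant $71$, and we do not know whether $R(\rho)=\delta(\rho)$ holds for every coherent preference.

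\end{document}
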